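# An exponential price of symmetry for a relaxation of the equicut polytope and for a 0/1 polytope of graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equicut of the complete graph on $n=2p+1$ nodes is a cut with shores of sizes $p$ and $p+1$. We consider the relaxation of the equicut polytope given by bounds, triangle and degree inequalities, and a reweighted form of the suspended-tree inequalities of de Souza and Laurent. This polytope is invariant under all permutations of the nodes. We prove that it has an extended formulation of size $O(n^{9.3})$, while the smallest one that respects these permutations has size $2^{\Theta(n)}$. Its symmetric semidefinite formulations have size $n^{\Omega(\sqrt n)}$. We also give a 0/1 polytope, the convex hull of all graphs on $n$ nodes that are not isomorphic to one suitably chosen graph, which has a linear formulation of polynomial size and whose symmetric formulations, linear or semidefinite, have size $2^{\Omega(n)}$. To our knowledge, the largest gap known before for symmetry under node permutations was $n^{\Theta(\log n)}$, due to Kaibel, Pashkovich and Theis.

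## 1. Introduction

Let $K_n=(V,E)$ be the complete graph on $n$ nodes. For $U\subseteq V$, the cut $\delta(U)$ consists of the edges with exactly one end in $U$. When $n=2p+1$ and $|U|\in\{p,p+1\}$, it is an *equicut*. We write $\mathcal P_{EC}(K_n)\subseteq\mathbb R^E$ for the convex hull of the incidence vectors of the equicuts.

Optimization over this polytope is NP-hard, so one works with relaxations. Conforti, Rao and Sassano [8] showed that $x(C)\ge2$ defines a facet for every cycle $C$ on $p+2$ nodes. De Souza and Laurent [9], following an idea of Boros and Hammer [5], replaced the cycle by a tree $T$ on $p+1$ nodes suspended from a further node $u$. If $d_a$ denotes the degree of $a$ in $T$, their inequality is

$$\sum_{a\in V(T)}(2-d_a)\,x_{ua}+x(T)\ \ge\ 2. \tag{1}$$

They close their paper with the problem of handling such classes of inequalities in an algorithm.

A class of this kind is exponentially large, but it is closed under renaming the nodes. One way to handle it is an *extended formulation*, a small linear system in additional variables that projects onto the polytope cut out by the class. It is natural to look for a formulation that also treats all nodes alike. Such a formulation is called *symmetric*. This paper asks how much that restriction can cost.

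The question goes back to Yannakakis [23]. He proved exponential lower bounds for symmetric formulations of the matching and traveling salesman polytopes, and wrote: "We do not think that asymmetry helps much." Kaibel, Pashkovich and Theis [17] showed that it does help. The polytope of matchings with $\lfloor\log n\rfloor$ edges has a formulation of polynomial size, while its smallest symmetric formulation has size $n^{\Theta(\log n)}$. We know of no larger gap for a polytope under node permutations.

Exponential gaps are known for other groups, namely for certain regular polygons under rotations [14] and for the parity polytope when switchings are counted as symmetries [11]. In the opposite direction, for constraint satisfaction problems general linear programs of polynomial size approximate no better than the symmetric Sherali–Adams relaxations of constant level [7].

We show that the gap under node permutations can be exponential.

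* Replace both occurrences of the number 2 in (1) by 16, and add bounds, triangle and degree inequalities. The resulting relaxation $\mathcal R_n$ of $\mathcal P_{EC}(K_n)$ has a formulation of size $O(n^{9.3})$ (Theorem 3.3). Its smallest symmetric formulation has size $2^{\Theta(n)}$, and its symmetric semidefinite formulations have size $n^{\Omega(\sqrt n)}$ (Theorem 3.4 and Corollary 3.5).
* For every large $n$ there is a graph $H$ on $n$ nodes such that the convex hull $\mathcal P_n$ of the graphs not isomorphic to $H$ has a linear formulation of polynomial size, while even its symmetric semidefinite formulations have size $2^{\Omega(n)}$ (Theorems 4.4 and 4.5).

Both small formulations come from evaluating a Boolean formula on polytopes. This operation is due to Fiorini, Huynh and Weltge [13] and has its origin in work of Hrubeš [16]. Formulas for threshold functions were used in a related way in [3].

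In general the operation gives a polytope that lies between two invariant polytopes but is not itself invariant. A separation of this weaker kind follows from Atserias, Dawar and Ochremiak [1]. They prove exponential bounds for symmetric linear programs that *recognize* certain polynomial-time properties, that is, whose projection contains the right 0/1 points. General linear programs of polynomial size can recognize these properties, but their projections need not be invariant. To compare the two complexities of a single polytope, we need an asymmetric formula whose output is *exactly* invariant. For $\mathcal R_n$, the heavier suspension achieves this.

For $F\subseteq E$ we put $x(F)=\sum_{e\in F}x_e$, and we use the same notation for vectors indexed by nodes. Graphs on $V$ are identified with their edge sets and with their incidence vectors. The group $\mathfrak S_n$ of permutations of $V$ acts on $\mathbb R^E$ by permuting coordinates. We write $(c)_i=c(c-1)\cdots(c-i+1)$. Throughout, $n$ is sufficiently large.

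Section 2 collects the tools we need. Section 3 treats $\mathcal R_n$ and Section 4 treats $\mathcal P_n$. The four main theorems are proved in Section 5, and Section 6 lists some questions.

## 2. Some preliminary results on extended formulations

The size of an extended formulation is its number of inequalities, and $\operatorname{xc}(P)$ is the least size of an extended formulation of the polytope $P$. For lower bounds we use the following standard form.

**Definition 2.1.** A *linear lift* of size $s$ of a convex set $R\subseteq\mathbb R^E$ is a set $Q=\mathbb R^s_+\cap L$, with $L$ an affine subspace, together with an affine map $\pi$ such that $\pi(Q)=R$. A *semidefinite lift* of size $s$ is defined in the same way, with the cone of positive semidefinite $s\times s$ matrices in place of $\mathbb R^s_+$.

A linear lift is *symmetric* if for each $\sigma\in\mathfrak S_n$ there is a permutation matrix $O$ such that the map $X\mapsto O\cdot X:=OX$ sends $Q$ onto $Q$ and

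$$\pi(O\cdot X)=\sigma\,\pi(X)\qquad\text{for all }X\in Q.$$

For a semidefinite lift we require the same, but $O$ may be any orthogonal matrix and $O\cdot X:=OXO^T$.

Let $\operatorname{sxc}(P)$ be the least size of a symmetric linear lift of $P$. By [17, Lemmas 9 and 10], an extended formulation of size $s$ whose variables and constraints are merely permuted when the nodes are renamed gives $\operatorname{sxc}(P)\le s$. A symmetric linear lift is also a symmetric semidefinite lift, by means of diagonal matrices.

A *monotone formula* $\varphi$ is built from variables with $\wedge$ and $\vee$. Its size $|\varphi|$ is the number of occurrences of variables. We write $\varphi(I)$ for its value when exactly the variables indexed by $I$ are true.

**Theorem 2.2** (Valiant [22]). *For $1\le k\le N$, the function "at least $k$ of $N$ variables are true" has a monotone formula of size $O(N^{5.3})$.*

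Valiant states this for majority, and the other thresholds follow by fixing variables.

Given polytopes $K_1,\dots,K_N$, let $\varphi(K)$ be obtained from $\varphi$ by substituting $K_i$ for the $i$th variable, intersection for $\wedge$, and convex hull of the union for $\vee$. The next lemma is the argument of [13], where the $K_i$ are faces of one convex set.

**Lemma 2.3.**

1. *If $\operatorname{xc}(K_i)\le s$ for all $i$, then $\operatorname{xc}(\varphi(K))\le|\varphi|(s+2)$.*
2. *If $\varphi(I)=1$, then $\bigcap_{i\in I}K_i\subseteq\varphi(K)$.*
3. *If $\varphi(I)=0$, then $\varphi(K)\subseteq\operatorname{conv}\bigcup_{i\notin I}K_i$.*

**Proof.** Use induction on $\varphi$. For (1), sizes add under intersection, and by Balas' theorem [2] the convex hull of a union costs at most two further inequalities. For (2), both parts of a true conjunction are true, and one part of a true disjunction is. For (3), one part of a false conjunction is false, and both parts of a false disjunction are. □

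The next lemma is in essence from [23] for linear lifts and from [11, 19] for semidefinite lifts. We include a proof that fits Definition 2.1.

**Lemma 2.4.** *Let $R$ have a symmetric lift of size $s$. Let $\Omega\subseteq R$ be an orbit of $\mathfrak S_n$, and let $f$ be an affine function that is nonnegative on $R$.*

1. *If the lift is linear, then $f|_\Omega$ is a nonnegative combination of nonnegative functions on $\Omega$, each having at most $s$ images under $\mathfrak S_n$.*
2. *If the lift is semidefinite, then $f|_\Omega$ is a sum of squares of functions from an $\mathfrak S_n$-invariant space $\mathcal W\subseteq\mathbb R^\Omega$ of dimension at most $2s^2$.*

**Proof.** The pairs $(\sigma,O)$ satisfying Definition 2.1 form a compact group. Fix $o_0\in\Omega$, take a preimage of $o_0$ in $Q$, and average it over the subgroup of pairs with $\sigma o_0=o_0$. Call the result $X(o_0)$. The rule $X(\sigma o_0)=O\cdot X(o_0)$ then gives a well-defined map $X:\Omega\to Q$. For all $o\in\Omega$ and all pairs $(\sigma,O)$ it satisfies

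$$\pi(X(o))=o,\qquad X(\sigma o)=O\cdot X(o).$$

In the linear case, $\mathfrak S_n$ permutes the coordinate functions of $X$. Let $\mathcal C$ be the cone generated by them and the constant 1.

In the semidefinite case, $X(\sigma o)^{1/2}=OX(o)^{1/2}O^T$. Hence the entries of $X^{1/2}$ and the constant 1 span an invariant space $\mathcal W$ of dimension at most $2s^2$. Let $\mathcal C$ be the cone of sums of squares from $\mathcal W$. This cone is closed, because the trace of a Gram matrix with respect to an orthonormal basis of $\mathcal W$ equals the sum of the values of the function it represents.

Suppose that $f|_\Omega\notin\mathcal C$. Then some $\lambda\in\mathbb R^\Omega$ is nonnegative on $\mathcal C$ and has $\sum_o\lambda_of(o)<0$. After adding a small positive constant to every $\lambda_o$ and scaling, we may assume $\sum_o\lambda_o=1$.

The point $X^*=\sum_o\lambda_oX(o)$ lies in $L$. In the linear case it is nonnegative. In the semidefinite case it is positive semidefinite, since $o\mapsto v^TX(o)v=\|X(o)^{1/2}v\|^2$ belongs to $\mathcal C$ for every $v$. Thus $\pi(X^*)\in R$ and $f(\pi(X^*))<0$, a contradiction. □

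**Lemma 2.5.** *Let $n=2p+1$, and consider real functions of a $p$-element subset $U$ of $V$.*

1. *If $d<n/4$ and $g$ has at most $\binom nd$ images under $\mathfrak S_n$, then there is a set $J$ of at most $d$ nodes such that $g(U)$ depends only on $U\cap J$.*
2. *If $d<p$, then an invariant space of dimension less than $\frac1n\binom n{d+1}$ consists of polynomials of degree at most $d$ in the incidence vector of $U$.*

**Proof.** (1) For $d<n/4$, a subgroup of $\mathfrak S_n$ of index at most $\binom nd$ contains all even permutations that fix pointwise some set $J$ of at most $d$ nodes [23]. Apply this to the stabilizer of $g$. These permutations act transitively on the subsets of $V\setminus J$ of any given size.

(2) The space of all functions is a direct sum $\mathcal H_0\oplus\dots\oplus\mathcal H_p$ of pairwise nonisomorphic irreducible modules. Here $\dim\mathcal H_j=\binom nj-\binom n{j-1}$, and $\mathcal H_0\oplus\dots\oplus\mathcal H_d$ is the space of polynomials of degree at most $d$ (this is classical; see e.g. [12]). An invariant subspace is a sum of some of the $\mathcal H_j$. For $d<j\le p$ we have $\dim\mathcal H_j\ge\frac1n\binom nj\ge\frac1n\binom n{d+1}$. □

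## 3. Heavily suspended tree inequalities

In this section $n=2p+1$. Let $\mathcal M_n$ be the set of $x\in[0,1]^E$ with

$$x_{ab}\le x_{ac}+x_{bc}\quad(a,b,c\text{ distinct}),\qquad x(\delta(\{a\}))\ge p\quad(a\in V).$$

Every equicut belongs to $\mathcal M_n$.

**Definition 3.1.** Let $u\in V$, and let $T$ be a tree on a set $A\subseteq V\setminus\{u\}$ of $p+1$ nodes. The *heavily suspended tree inequality* with apex $u$ is

$$\sum_{a\in A}(16-d_a)\,x_{ua}+x(T)\ \ge\ 16. \tag{2}$$

The polytope $\mathcal R_n$ consists of the points of $\mathcal M_n$ that satisfy all inequalities (2).

Clearly $\mathcal R_n$ is invariant under $\mathfrak S_n$. For a fixed apex $u$, put $V'=V\setminus\{u\}$ and

$$y_a=x_{ua},\qquad w_{ab}=\tfrac12(x_{ua}+x_{ub}-x_{ab})\qquad(a,b\in V',\ a\neq b).$$

On $\mathcal M_n$ we have

$$0\le w_{ab}\le\min(y_a,y_b),\qquad y_a\le 1,\qquad y(V')\ge p, \tag{3}$$

and (2) becomes

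$$8\,y(A)-w(T)\ \ge\ 8. \tag{4}$$

**Proposition 3.2.** *$\mathcal P_{EC}(K_n)\subseteq\mathcal R_n$.*

**Proof.** Take an equicut $\delta(U)$ with $u\notin U$. Then $y$ is the incidence vector of $U$, and $w_{ab}=y_ay_b$. Let $W=U\cap A$, and let $c$ be the number of components of the forest that $T$ induces on $W$. As in [9, Lemma 4.1],

$$8\,y(A)-w(T)=8|W|-(|W|-c)=7|W|+c. \tag{5}$$

Since $|V'\setminus A|=p-1<|U|$, the set $W$ is not empty, and (4) follows. □

Inequality (2) is the sum of (1) and 14 times the valid inequality $y(A)\ge1$. The purpose of the added term is that a point of $\mathcal M_n$ violating (2) almost determines the set $A$.

We now describe the small formulation. Fix the apex $u$. For $v\in V'$, let $F_v$ be the set of pairs $(z,\tau)$, with $z$ indexed by $V'$ and $\tau$ by the edges within $V'$, such that:

* $z\in[0,1]^{V'}$, $z(V')=p+1$ and $z_v=1$;
* $\tau$ lies in the convex hull of the forests on $V'$, and $\tau_{ab}\le\min(z_a,z_b)$;
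* there are numbers $\rho_{a\to b}\ge0$ with $\tau_{ab}=\rho_{a\to b}+\rho_{b\to a}$ and $\sum_b\rho_{a\to b}\le z_a$.

If $T$ is a tree on a set $A\subseteq V'$ of $p+1$ nodes and $v\in A$, then the pair of incidence vectors of $A$ and $T$ lies in $F_v$. To obtain $\rho$, orient $T$ towards $v$. Define

$$K_v=\{x\in\mathcal M_n:\ 8\,y^Tz-w^T\tau\ge8\ \text{ for all }(z,\tau)\in F_v\}.$$

Thus $K_v$ satisfies every inequality (2) with apex $u$ whose tree contains $v$.

**Theorem 3.3.** *Let $\varphi$ be any monotone formula, in $2p$ variables indexed by $V'$, for the function "at least $p$ variables are true". Then $\varphi(K)$ is exactly the set of points of $\mathcal M_n$ that satisfy all inequalities (2) with apex $u$. Consequently, $\operatorname{xc}(\mathcal R_n)=O(n^{9.3})$.*

So the polytope $\varphi(K)$ does not depend on the formula, although its formulation does. The next theorem shows that the asymmetry of the formulation is necessary.

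**Theorem 3.4.** *Let $R$ be a convex set that contains $\mathcal P_{EC}(K_n)$ and satisfies the inequalities (2). Every symmetric linear lift of $R$ has size $2^{\Omega(n)}$, and every symmetric semidefinite lift of $R$ has size $n^{\Omega(\sqrt n)}$.*

Both theorems are proved in Section 5.

**Corollary 3.5.** *$\operatorname{xc}(\mathcal R_n)=O(n^{9.3})$ and $\operatorname{sxc}(\mathcal R_n)=2^{\Theta(n)}$.*

**Proof.** Only the upper bound on $\operatorname{sxc}(\mathcal R_n)$ remains. Fix $u$ and $A$. The convex hull of the forests on $A$ is described by $\tau\ge0$ and $\sum_{e\subseteq X}\tau_e\le|X|-1$ for $\emptyset\ne X\subseteq A$ [10]. Since $w\ge0$, duality shows that (4) holds for all trees on $A$ if and only if there are numbers $\lambda_X\ge0$ with

$$\sum_{X\supseteq e}\lambda_X\ge w_e\quad(e\subseteq A),\qquad\sum_X(|X|-1)\lambda_X\le8y(A)-8.$$

Add these systems, for all $u$ and $A$, to the description of $\mathcal M_n$. The result has size $2^{O(n)}$, and renaming the nodes permutes its variables and constraints. □

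## 4. Twisted-block inequalities

We turn to a 0/1 polytope for which the lower bound is exponential for semidefinite lifts too. Here $n$ may be odd or even. The underlying graph consists of blocks of four nodes arranged along a cubic graph, and each block is attached to its three neighbours through its three equicuts. This is a version of the construction of Cai, Fürer and Immerman [6]. Parity constructions of this type are also behind the lower bounds for symmetric linear programs in [1].

Let $m$ be the largest even integer with $5m+8\le n$. Fix a simple cubic graph $\Gamma$ with nodes $1,\dots,m$ and edge set $D$ such that

$$\text{at least }|X|/6\text{ edges leave every set }X\text{ of at most }m/2\text{ nodes.} \tag{6}$$

Almost every cubic graph has this property [4]. Let $\Lambda_i$ be the group of the four vectors over $\mathbb F_2$ that are indexed by the three edges at $i$ and have even weight.

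**Definition 4.1.** Partition $V$ into *blocks* $B_i=\{(i,\alpha):\alpha\in\Lambda_i\}$, for $1\le i\le m$, and *markers* $b_1,\dots,b_\ell$, where $\ell=n-4m\ge m+8$. For $t\in\mathbb F_2^D$, the *twisted-block graph* $G_t$ has the following edges:

1. for $e=ij\in D$, the nodes $(i,\alpha)$ and $(j,\beta)$ are adjacent when $\alpha_e+\beta_e=t_e$;
2. the markers form a clique, and every node of $B_i$ is adjacent to $b_1,\dots,b_i$.

The block $B_i$ is exactly the set of nodes of degree $6+i$, because $b_j$ has degree $\ell-1+4\max(0,m-j+1)\ge m+7$. Moreover, unless two nodes lie in neighbouring blocks, their degrees determine whether they are adjacent.

For $a\in\Lambda:=\prod_i\Lambda_i$, let $\sigma_a$ be the permutation that maps $(i,\alpha)$ to $(i,\alpha+a_i)$ and fixes the markers. Then

$$\sigma_aG_t=G_{t+\partial a},\qquad\text{where }(\partial a)_e=(a_i)_e+(a_j)_e\text{ for }e=ij. \tag{7}$$

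The image of $\partial$ is spanned by the incidence vectors of pairs of edges with a common end. As $\Gamma$ is connected, this image is the set of all vectors of even weight. We call $t$ even or odd according to its weight.

**Lemma 4.2.** *Choose any node $r_i$ in each block $B_i$. The number of edges $ij\in D$ with $r_ir_j\notin G_t$ has the parity of $t$. Moreover, $G_t$ and $G_{t'}$ are isomorphic if and only if $t$ and $t'$ have the same parity.*

**Proof.** If $r_i=(i,a_i)$, the number in question is the weight of $t+\partial a$, and $\partial a$ is even. An isomorphism preserves degrees, hence each block, hence this parity. The converse follows from (7). □

Fix $H=G_t$ for some odd $t$. Let $\mathcal P_n$ be the convex hull of all graphs on $V$ that are not isomorphic to $H$. For each copy $h\in\{0,1\}^E$ of $H$, the *twisted-block inequality* is

$$\Delta(x,h):=\sum_{e:\,h_e=0}x_e+\sum_{e:\,h_e=1}(1-x_e)\ \ge\ 1. \tag{8}$$

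**Proposition 4.3.** *$\mathcal P_n$ is the set of points of $[0,1]^E$ that satisfy all inequalities (8).*

**Proof.** The only 0/1 point violating (8) is $h$, so (8) is valid for $\mathcal P_n$. Conversely, let an affine function $f$ be nonnegative on $\mathcal P_n$ but not on the cube. Then $f(h)<0$ for some copy $h$ of $H$. The neighbours of $h$ in the cube have a different number of edges, so they lie in $\mathcal P_n$. Hence, on the cube,

$$f(x)=f(h)+\sum_ec_e|x_e-h_e|\qquad\text{with all }c_e\ge|f(h)|.$$

Thus $f\ge0$ follows from (8) and the bounds. □

**Theorem 4.4.** *$\operatorname{xc}(\mathcal P_n)=n^{O(1)}$.*

**Theorem 4.5.** *Suppose that a convex set $R\supseteq\mathcal P_n$ has a symmetric semidefinite lift of size $s$, where $2s^2<3^{m/76}$. Then every linear inequality that is valid for $R$ is valid for $[0,1]^E$. In particular, every symmetric linear or semidefinite lift of $\mathcal P_n$ has size $2^{\Omega(n)}$.*

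## 5. Proofs

**Proof of Theorem 3.3.** Let $\mathcal R^u$ be the set of points of $\mathcal M_n$ that satisfy the inequalities (2) with apex $u$.

(a) We first show $\varphi(K)\subseteq\mathcal R^u$. Let $T$ be a tree on $A\subseteq V'$ with $|A|=p+1$. Since $|V'\setminus A|=p-1$, we have $\varphi(V'\setminus A)=0$. Lemma 2.3(3) gives $\varphi(K)\subseteq\operatorname{conv}\bigcup_{v\in A}K_v$. Each of these $K_v$ lies in $\mathcal M_n$ and satisfies the inequality of $T$, so the same holds for $\varphi(K)$.

(b) For the converse, take $x\in\mathcal R^u$. Let $U$ consist of $p$ nodes of $V'$ with the largest values $y_a$, ties being broken arbitrarily. By Lemma 2.3(2), it suffices to show that $x\in K_v$ for every $v\in U$.

Fix $v\in U$ and $(z,\tau)\in F_v$, with associated numbers $\rho_{a\to b}$. Put

$$A_0=V'\setminus U,\qquad A=A_0\cup\{v\},\qquad S=U\setminus\{v\},\qquad Y=y(A).$$

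Since $z_v=1$, $z(V')=p+1$ and $|A_0|=p$, we have

$$\eta:=z(S)=\sum_{a\in A_0}(1-z_a).$$

Therefore

$$y^Tz-Y=\sum_{a\in S}y_az_a-\sum_{a\in A_0}y_a(1-z_a)\ \ge\ \eta\Big(\min_Sy-\max_{A_0}y\Big)\ \ge\ 0. \tag{9}$$

(c) Suppose that $Y\ge8/7$. By (3),

$$w^T\tau=\sum_a\sum_{b\neq a}\rho_{a\to b}w_{ab}\le\sum_ay_az_a.$$

With (9), this gives $8y^Tz-w^T\tau\ge7y^Tz\ge7Y\ge8$.

(d) Suppose that $Y<8/7$. By (3), $y(S)\ge p-Y$. The set $S$ has $p-1$ nodes, each with $y_a\le1$. So every $a\in S$ has $y_a\ge2-Y>6/7$. Every $a\in A_0$ has $2y_a\le y_a+y_v\le Y$, so $y_a<4/7$. Now (9) yields

$$y^Tz\ge Y+\tfrac27\eta.$$

Let $T^*$ be a spanning tree on $A$ of maximum $w$-weight. We split $w^T\tau$ into three parts.

* The edges within $A$ contribute at most $w(T^*)$. Indeed, $w\ge0$, and the restriction of $\tau$ to these edges is a convex combination of forests on $A$.
* The edges between $S$ and $A$ contribute at most $\sum_{a\in S}\sum_{b\in A}z_ay_b=\eta Y\le\frac87\eta$.
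* The edges within $S$ contribute at most $\sum_{a\in S}\sum_b\rho_{a\to b}\le\eta$, because $w\le1$.

Since $x$ satisfies (4) for $T^*$, we obtain

$$8y^Tz-w^T\tau\ \ge\ \big(8Y-w(T^*)\big)+\eta\Big(\tfrac{16}7-\tfrac87-1\Big)\ \ge\ 8.$$

Thus $x\in K_v$, and so $\varphi(K)=\mathcal R^u$.

(e) It remains to count inequalities. The spanning tree polytope of a complete graph on at most $n$ nodes has a formulation with $O(n^3)$ variables and constraints [20]. The convex hull of the forests is the set of nonnegative vectors lying below a point of that polytope. Hence $F_v$ is a projection of a nonempty polyhedron $\{\zeta:M\zeta\ge b\}$ with $O(n^3)$ rows.

Write $8y^Tz-w^T\tau=\gamma(x)^T\zeta$, where $\gamma(x)$ is linear in $x$. By duality, a point $x\in\mathcal M_n$ lies in $K_v$ if and only if some $\lambda\ge0$ satisfies $M^T\lambda=\gamma(x)$ and $b^T\lambda\ge8$. So $\operatorname{xc}(K_v)=O(n^3)$. Theorem 2.2 and Lemma 2.3(1) give $\operatorname{xc}(\mathcal R^u)=O(n^{8.3})$. Finally, $\mathcal R_n$ is the intersection of the $n$ polytopes $\mathcal R^u$. □

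The next proof averages a certificate of validity and evaluates the resulting polynomial at a half-integer. This device is familiar from Grigoriev's bound for the knapsack problem [15]. Part (c) uses Markov's inequality in the manner of Nisan and Szegedy [21]. Kurpisz [18] obtained a $\sqrt n$ degree bound for a minimum knapsack problem by a related argument.

**Proof of Theorem 3.4.** (a) Let $\Omega$ be the orbit of all equicuts. We identify an equicut with its shore $U$ of size $p$. Fix an apex $u$ and a path $T$ on a set $A\subseteq V'$ of $p+1$ nodes. Put

$$S=V'\setminus A,\qquad q=|S|=p-1,\qquad N=\lfloor q/3\rfloor,\qquad f=8y(A)-w(T)-8.$$

Then $f\ge0$ on $R$. Choose $N$ disjoint edges $e_1,\dots,e_N$ of $T$, no two of which are joined by an edge of $T$.

Let $1\le c\le N$. For $I\subseteq\{1,\dots,N\}$ with $|I|=c$ and $Z\subseteq S$ with $|Z|=2c-1$, the set

$$U(I,Z)=(S\setminus Z)\cup\bigcup_{i\in I}e_i$$

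has $p$ nodes and avoids $u$. By (5),

$$f(U(I,Z))=15c-8. \tag{10}$$

The right-hand side equals $-\frac12$ at $c=\frac12$.

(b) *Linear lifts.* Let $d=\lfloor N/512\rfloor$, and suppose that $R$ has a symmetric linear lift of size at most $\binom nd$. By Lemmas 2.4(1) and 2.5(1), $f|_\Omega$ is a nonnegative combination of indicator functions. Each of them tests at most $d$ conditions of the form $a\in U$ or $a\notin U$.

On the sets $U(I,Z)$, such a function either vanishes identically or tests the following: $I$ contains $i$ given indices and avoids $j$ others, and $Z$ contains $k$ given nodes and avoids $l$ others. Here $i+j+k+l\le d$. Its mean over all $(I,Z)$ with a given $c$ is a positive constant times

$$\psi(c)=(c)_i\,(N-c)_j\,(2c-1)_k\,(q-2c+1)_l.$$

Averaging (10) therefore gives

$$15c-8=\sum_\psi\alpha_\psi\,\psi(c),\qquad\alpha_\psi\ge0, \tag{11}$$

for $c=1,\dots,N$. Both sides have degree at most $d<N$, so (11) is an identity of polynomials. Every term is nonnegative at $c=1,\dots,N$.

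We have $\psi(\frac12)=0$ if $k\ge1$, and $\psi(\frac12)>0$ if $k=0$ and $i\le1$. Consider a term with $k=0$ and $i\ge2$. We compare it with its value at $c=64i$, noting that $c\le N/8$. First,

$$\big|(\tfrac12)_i\big|\le\tfrac12(i-1)!,\qquad(64i)_i\ge64^i\,i!.$$

Next, $N-c-d\ge N/2$ and $q-2c-d\ge N$. Comparing factor by factor, we get

$$\frac{(N-\frac12)_j\,(q)_l}{(N-c)_j\,(q-2c+1)_l}\le\Big(1+\frac{2c}N\Big)^{j+l}\le e^{2cd/N}\le e^{i/4}\le2^i.$$

Hence $|\psi(\frac12)|\le32^{-i}\,\psi(64i)/(2i)$.

By (11), for a given $i$ the numbers $\alpha_\psi\psi(64i)$ sum to at most $15\cdot64i$. Evaluating (11) at $\frac12$ now gives

$$-\frac12\ \ge\ -\sum_{i\ge2}480\cdot32^{-i}=-\frac{15}{31},$$

which is false. So the size of the lift exceeds $\binom nd=2^{\Omega(n)}$.

(c) *Semidefinite lifts.* Let $d$ be the largest integer with $68d^2<N$. Suppose that $R$ has a symmetric semidefinite lift of size $s$ with $2ns^2<\binom n{d+1}$. By Lemmas 2.4(2) and 2.5(2), there are polynomials $g_1,g_2,\dots$ of degree at most $d$ in $(\xi,\zeta)\in\{0,1\}^N\times\{0,1\}^S$, the incidence vectors of $I$ and $Z$, such that

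$$\sum_\nu g_\nu(\xi,\zeta)^2=15c-8\qquad\text{whenever }|\xi|=c\ge1\text{ and }|\zeta|=2c-1.$$

The mean of a product of $i$ distinct coordinates of $\xi$ over $|\xi|=c$ is $(c)_i/(N)_i$, and likewise for $\zeta$. Means therefore extend to polynomials without increasing the total degree. We define three such polynomials.

* $\Psi(c,t)$ is the mean of $\sum_\nu g_\nu^2$ over $|\xi|=c$ and $|\zeta|=t$.
* $\bar g_\nu(\xi,t)$ is the mean of $g_\nu(\xi,\zeta)$ over $|\zeta|=t$.
* $\Psi_0(c,t)$ is the mean of $\sum_\nu\bar g_\nu(\xi,t)^2$ over $|\xi|=c$. For $c=0,\dots,N$, this description holds for every real $t$.

Both $\Psi$ and $\Psi_0$ have degree at most $2d<N$. Hence $\Psi(c,2c-1)=15c-8$ identically. Only one vector $\zeta$ has $|\zeta|=0$, so $\Psi_0(c,0)=\Psi(c,0)$ for $c=0,\dots,N$, and therefore identically.

Put $\theta(c)=\Psi_0(c,2c-1)$. Then

$$\theta(\tfrac12)=\Psi(\tfrac12,0)=-\tfrac12,\qquad\theta(0)\ge0,\qquad0\le\theta(c)\le15c\quad(c=1,\dots,N).$$

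The last inequality holds because the square of a mean is at most the mean of the squares.

Write $\theta(c)=\beta+c\,r(c)$ with $\beta=\theta(0)\ge0$, and let $\mu$ be the maximum of $|r'|$ on $[0,N]$. We have $r(1)\ge-\beta$ and $r(\frac12)=-1-2\beta$, so $\mu\ge2(1+\beta)$. Also, $|r(c)|\le15+\beta$ for $c=1,\dots,N$. Every point of $[0,N]$ is within distance 1 of one of these integers, so

$$\max_{[0,N]}|r|\le15+\beta+\mu\le\tfrac{17}2\mu.$$

Markov's inequality states that $\mu\le\frac2N(\deg r)^2\max_{[0,N]}|r|$. As $\deg r\le2d$, we obtain $N\le68d^2$, a contradiction. Thus $2ns^2\ge\binom n{d+1}$ with $d=\Theta(\sqrt n)$, and $s=n^{\Omega(\sqrt n)}$. □

**Proof of Theorem 4.4.** (a) We claim that a graph $G$ on $V$ is isomorphic to $H$ if and only if the following conditions hold. In them, $B_i$ denotes the set of nodes of degree $6+i$ in $G$, and $r_i$ is its first node in a fixed order of $V$.

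1. $G$ has the same degree sequence as $H$.
2. Two nodes that do not lie in neighbouring blocks are adjacent exactly when nodes of the same degrees are adjacent in $H$.
3. For each $ij\in D$, the edges between $B_i$ and $B_j$ form two node-disjoint 4-cycles, and so split each of the two blocks into two pairs. For each $i$, the three splittings of $B_i$ obtained in this way are distinct.
4. The number of edges $ij\in D$ with $r_ir_j\notin G$ is odd.

The conditions are necessary by Definition 4.1 and Lemma 4.2. Conversely, suppose they hold. Label a node of $B_i$ by the vector $\alpha$ with $\alpha_e=0$ if the node lies in the same pair as $r_i$ in the splitting given by $e$, and $\alpha_e=1$ otherwise. By condition 3, the labels in each block are $000$, $011$, $101$ and $110$. Put $t_{ij}=0$ if $r_ir_j\in G$, and $t_{ij}=1$ otherwise. Conditions 1–3 show that $G$ is isomorphic to $G_t$, and $t$ is odd by condition 4. This proves the claim.

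(b) These conditions can be tested by a formula of polynomial size in $\wedge,\vee,\neg$ and the edge variables.

By Theorem 2.2, each statement "node $a$ has degree $j$" has such a formula. A second layer of threshold formulas tests condition 1. Conditions 2 and 3 are conjunctions of polynomially many statements, each about the degrees and adjacencies of at most 16 nodes. Condition 4 is the parity of $|D|$ bits. Each bit is a disjunction, over pairs $(a,b)$, of the statement "$a=r_i$, $b=r_j$ and $ab\notin G$", and parity has formulas of quadratic size. A bounded number of compositions keeps the size polynomial.

(c) We finish as in [13, Section 5.5]. Let $\varphi$ be the negation of the formula in (b), with all negations moved to the inputs. Regard $\varphi$ as a monotone formula in the literals. To each literal assign the facet of $[0,1]^E$ on which it is true, and call this family $K$.

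By Lemma 2.3(2), $\varphi(K)$ contains every graph not isomorphic to $H$, and hence $\mathcal P_n$. If $h$ is a copy of $H$, then by Lemma 2.3(3) the set $\varphi(K)$ lies in the convex hull of the facets of the cube that miss $h$. All these facets satisfy (8). Proposition 4.3 gives $\varphi(K)=\mathcal P_n$, and Lemma 2.3(1) gives the bound. □

The last step of the following proof is the one used for the parity polytope in [11]. The earlier steps derive the required degree bound from node permutations alone.

**Proof of Theorem 4.5.** Let $f$ be affine and nonnegative on $R$. Let $\Omega$ be the orbit of $G_0$. By Lemma 4.2, $\Omega\subseteq\mathcal P_n$, and $\Omega$ contains $G_t$ for all even $t$. By Lemma 2.4(2),

$$f|_\Omega=\sum_\nu g_\nu^2,$$

where the $g_\nu$ lie in an invariant space $\mathcal W$ of dimension less than $3^{m/76}$.

For $F\subseteq D$, put $\chi_F(t)=(-1)^{\sum_{e\in F}t_e}$. The *degree* of a function on $\mathbb F_2^D$ is the largest $|F|$ that occurs in its expansion in the $\chi_F$.

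(a) The permutations $\sigma_a$, $a\in\Lambda$, commute and have order at most 2. So $\mathcal W$ is a direct sum of common eigenspaces, indexed by characters $\kappa:\Lambda\to\{\pm1\}$.

Suppose that $\kappa$ occurs in $\mathcal W$ and is nontrivial on exactly $k$ of the factors $\Lambda_i$. The translations of $B_i$ form the normal Klein four-subgroup of the symmetric group on $B_i$, and conjugation permutes its three nontrivial characters transitively. Since $\mathcal W$ is invariant under all permutations within the blocks, at least $3^k$ different characters occur in $\mathcal W$. Hence $k<m/76$.

(b) Let $g$ lie in the eigenspace of $\kappa$. By (7), $g(G_{\partial a})=\kappa(a)\,g(G_0)$. If $g(G_0)=0$, then $g(G_t)=0$ for all even $t$.

Otherwise, $\kappa(a)$ depends only on $\partial a$, and so defines a character of the group of even vectors. Hence there is $F\subseteq D$ with $\kappa(a)=\chi_F(\partial a)$, and

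$$g(G_t)=g(G_0)\,\chi_F(t)\qquad\text{for all even }t.$$

If $\kappa$ is trivial on $\Lambda_i$, then $F$ contains all or none of the edges at $i$. Call a node of $\Gamma$ *mixed* if $F$ contains some but not all of its edges. There are at most $k$ mixed nodes.

Let $X$ be the set of nodes of $\Gamma$ all of whose edges lie in $F$. Replacing $F$ by $D\setminus F$ does not change $\chi_F$ on even vectors, and it replaces $X$ by a disjoint set. So we may assume $|X|\le m/2$. Every edge leaving $X$ ends at a mixed node, so (6) gives $|X|\le18k$. Each end of an edge of $F$ is mixed or lies in $X$. Therefore

$$|F|\le\tfrac32\cdot19k<\tfrac{3m}8=\tfrac{|D|}4.$$

(c) By (a) and (b), for each $\nu$ there is a function $\tilde g_\nu$ on $\mathbb F_2^D$, of degree less than $|D|/4$, with $\tilde g_\nu(t)=g_\nu(G_t)$ for all even $t$. The function $t\mapsto f(G_t)$ has degree at most 1, because each coordinate of $G_t$ depends on at most one $t_e$. Thus

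$$f(G_t)-\sum_\nu\tilde g_\nu(t)^2$$

has degree less than $|D|/2$ and vanishes for all even $t$.

Two functions $\chi_F$ and $\chi_{F'}$ agree on the even vectors only if $F'=F$ or $F'=D\setminus F$. So those with $|F|<|D|/2$ restrict to distinct characters of that group, and these are linearly independent. The displayed function therefore vanishes for all $t$. In particular, $f(H)\ge0$.

The set $R$ is invariant under $\mathfrak S_n$, since it has a symmetric lift. Applying the same argument to each $f\circ\sigma$ shows that $f$ is nonnegative on every copy of $H$. It is then nonnegative on all vertices of the cube.

The last assertion of the theorem follows because (8) is valid for $\mathcal P_n$ but not for the cube, and $m=n/5-O(1)$. □

## 6. Concluding remarks

For every $\mathfrak S_n$-invariant polytope $P\subseteq\mathbb R^E$ we have $\operatorname{sxc}(P)\le n!\operatorname{xc}(P)$. To see this, impose all $n!$ relabelled copies of one formulation, each with its own additional variables, on a common vector $x$. The largest possible ratio $\operatorname{sxc}(P)/\operatorname{xc}(P)$ thus lies between $2^{\Omega(n)}$ and $2^{O(n\log n)}$. We do not know which bound is closer to the truth.

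Our results concern a relaxation of the equicut polytope, not that polytope itself. The inequalities (2) are sums of simpler valid inequalities, and step (d) in the proof of Theorem 3.3 relies on the extra weight. It would be interesting to find a class of *facets* of $\mathcal P_{EC}(K_n)$ that cuts out a polytope with the same exponential gap. We also leave open whether $n^{\Omega(\sqrt n)}$ is close to the true size of symmetric semidefinite lifts of $\mathcal R_n$. No attempt was made to optimize the constant 16 or the exponent 9.3.
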